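# Understanding Ultra-Slow Diffusion under Short-Range Memory: Sinai's Law for Fractional Noise with H < 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tan, Zhang and Liu model stochastic gradient descent by a gradient flow driven by fractional Brownian motion, and they relate the distance from initialization to the Hurst parameter $H$. We determine this distance on a non-convex loss: a one-dimensional random landscape whose gradients at the integers are i.i.d. with a symmetric, sufficiently regular density, for example a Gaussian one. For every $H<1/2$ and every positive noise intensity, we prove Sinai's law. At time $t$ the weight is within $o(\log^2t)$ of a point determined by the landscape, and its position divided by $\log^2t$ converges to a scaled Kesten–Golosov distribution. Short-range memory therefore affects the limit only through one constant. The dynamics is not Markovian and has no explicit scale function, so we construct an effective landscape by renormalization. We also show that the running maximum exceeds the scale $\log^2t$ when $H>3/4$.

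## I. Introduction

Disorder can slow a random motion almost to a halt. In 1982, Sinai [1] proved that a recurrent one-dimensional walk with random transition probabilities travels only about $\log^2t$ in time $t$, and that it sits near the bottom of a valley determined by the medium. Kesten [2] and Golosov [3] identified the limit distribution, and Brox [4] treated diffusions. Hoffer, Hubara and Soudry [5] later observed that network weights move away from their initialization at a logarithmic rate. They proposed diffusion in a random potential as the explanation.

That explanation presumes noise without memory. Tan, Zhang and Liu [6] reported short-range memory in stochastic gradient noise and proposed the model

$$dw_t=-\nabla f(w_t)\,dt+\sigma\,dB^H_t,\tag{1}$$

where $B^H$ is fractional Brownian motion (FBM) and, in the version considered here, $\sigma$ is constant. They argued that $H$ governs both the time spent in minima and the distance from initialization. Their first passage calculations and their simulations of (1) use a quadratic loss. We ask what (1) does on a landscape with minima of all depths and widths.

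### A. Issues

The first issue is that the quadratic approximation is misleading. In Sinai's landscape, a valley of width $L$ has depth of order $\sqrt L$. A quadratic bowl of these dimensions has curvature $L^{-3/2}$, and the stationary variance of (1) in it is of order $L^{3H}$. This suggests an escape time $\exp(L^{2-3H})$ and a distance $(\log t)^{1/(2-3H)}$. We show that this prediction fails for every $H<1/2$.

The second issue is the lack of exact formulas. The classical proofs express exit probabilities through the potential. The closest rigorous result we know, due to Bolthausen and Goldsheid [7], allows finitely many hidden states and uses products of random matrices. In physics, related questions have been studied for run-and-tumble particles [8] and numerically for viscoelastic dynamics [9]. FBM has infinite memory, and the stationary laws of (1) are not of Boltzmann form [10]. It is thus unclear at the outset whether any potential governs the long-time motion.

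### B. Contributions

We work in one dimension, under Assumption 1 below.

1. For all $H<1/2$ and $\sigma>0$, we prove localization on the scale $\log^2t$ and the Kesten–Golosov limit, jointly at several times. To our knowledge, this is the first such theorem for fractional noise with $H\ne1/2$.
2. We deduce that the logarithm of the first passage time over distance $L$ is of order $\sqrt L$.
3. We exhibit two differences from Brownian noise. For $H<1/2$, the distance stays subpolynomial even on a sloped landscape, provided gradients of both signs occur. For $H>3/4$, the running maximum exceeds the scale $\log^2t$.

Several ingredients have precedents. Monotonicity is combined with renormalization for walks in dynamic environments in [11]. Paying for decoupling by a small change of parameter is the sprinkling method; see [12] for Gaussian processes. Bounding fluctuations from below by a nearly undetectable perturbation is in the spirit of [13].

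Section II collects preliminaries. Section III gives the main theorem and the three lemmas behind it. Section IV treats slopes and long-range memory, and Section V concludes. The appendices contain the complete proofs of the theorem and the lemmas.

## II. Preliminaries

**Definition 1.** FBM with Hurst parameter $H\in(0,1)$ is the continuous centered Gaussian process with $B_0^H=0$ and $E(B^H_t-B^H_s)^2=|t-s|^{2H}$.

Write $Z=\sigma B^H$ and $\theta=2-2H$. Unless stated otherwise, $H<1/2$, so that $\theta>1$. Positive constants $c,C$ may change from line to line. For the standard Gaussian inequalities used below, see [14].

***Negative correlation.*** Increments of $Z$ over non-overlapping intervals have nonpositive covariance.

***Time scales.*** Let $\psi\neq0$ be smooth and supported in $[0,1]$. Let $\mathcal W$ be white noise on $\mathbb R\times(0,\infty)$, with filtration $\mathcal F_t$ in the first variable. For an interval $I\subset(0,\infty)$, put

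$$Z^I_t=c_*\iint_{r\in I}\Big[\psi\Big(\frac{t-s}r\Big)-\psi\Big(\frac{-s}r\Big)\Big]r^{H-1}\,\mathcal W(ds\,dr).$$

By scaling, a suitable $c_*$ realizes $Z$ as $Z^{(0,\infty)}$. Disjoint intervals $I$ give independent processes. The increments of $Z^{(0,a]}$ on $[t_1,t_2]$ depend only on $\mathcal W$ in $[t_1-a,t_2]\times(0,a]$. The process $Z^{(a,\infty)}$ has a continuous stationary derivative $\xi^a$, distributed as $a^{H-1}\xi^1_{\cdot/a}$. Gaussian concentration, Anderson's inequality and a union bound give

$$P\Big(\sup_{0\le s\le t}|\xi^a_s|\ge y\Big)\le C(1+t/a)\,e^{-cy^2a^\theta},\tag{2}$$

$$P\Big(\sup_{0\le s\le t,\;0\le s'\le a}|Z^I_{s+s'}-Z^I_s|\ge y\Big)\le C(1+t/a)\,e^{-cy^2a^{-2H}}.\tag{3}$$

***Shifts.*** Let $\|\varphi\|$ be the Cameron–Martin norm of $Z$. Then $|\varphi_t-\varphi_s|\le\sigma\|\varphi\||t-s|^H$. If $\varphi$ is Lipschitz and compactly supported with $\varphi_0=0$, the spectral representation gives $\|\varphi\|^2\le C\int(\varphi^2+\varphi'^2)$. The shift and small ball inequalities give, for $0<y\le1\le t$,

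$$P\Big(\sup_{s\le t}|Z_s-\varphi_s|\le y\Big)\ge\exp\big(-\tfrac12\|\varphi\|^2-Cty^{-1/H}\big).\tag{4}$$

With $\Phi$ the normal distribution function, Borell's isoperimetric inequality states that

$$P\big(Z\in A+\{\|\varphi\|\le r\}\big)\ge\Phi\big(\Phi^{-1}(P(Z\in A))+r\big).\tag{5}$$

***Valleys.*** Let $V$ be a positive multiple of a two-sided standard Brownian motion $W$, and fix $s>0$. Almost surely there are $a_s<b_s<c_s$, with $a_s<0<c_s$, having the following properties [4], [15].

- The point $b_s$ is the unique minimizer of $V$ on $[a_s,c_s]$.
- The points $a_s$ and $c_s$ are the unique maximizers on $[a_s,b_s]$ and $[b_s,c_s]$, and both values exceed $V(b_s)+s$.
- Along either of these intervals, traversed towards $b_s$, the largest rise of $V$ is less than $s$.

We call $b_s=b_s(V)$ the bottom of the valley of depth $s$. The Kesten–Golosov distribution is the law of $b_1(W)$, with density

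$$\frac2\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\exp\Big(-\frac{(2k+1)^2\pi^2}{8}|x|\Big).\tag{6}$$

## III. Methodology

**Assumption 1.** The force $F=-f'$ on $\mathbb R$ is the piecewise linear interpolation of values $F(k)=\omega_k$, $k\in\mathbb Z$. The $\omega_k$ are i.i.d. and independent of the noise. They have an even, absolutely continuous density $\rho$, and both $\omega_0$ and $(\rho'/\rho)(\omega_0)$ have moments of all orders.

Gaussian, logistic and Laplace laws qualify. The loss is piecewise quadratic and resembles Brownian motion on large scales. Almost surely, $F$ is locally Lipschitz and grows sublinearly, so (1) has a unique global solution for each continuous driving path.

Write $w^x$ for the solution from $x$, and $w=w^0$. We use $\mathbb P,\mathbb E$ for the landscape and $P$ for the noise. The *tilted* landscape $\omega+\eta$ has force $F+\eta$. By ODE comparison, solutions with a common driving path are nondecreasing in the starting point and in the force.

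### A. Distance Analysis

**Theorem 1.** *Let $0<H<1/2$ and $\sigma>0$, and let Assumption 1 hold. There is $\kappa=\kappa(H,\sigma,\rho)\in(0,\infty)$ such that, under $\mathbb P\otimes P$ and as $t\to\infty$:*

1. *If $\bar w_t(\omega)$ is a median of $w_t$ given the landscape, then $(w_t-\bar w_t)/\log^2t\to0$ in probability.*
2. *For all $s_1,\dots,s_k>0$,*
$$\frac{\kappa^2}{\log^2t}\big(w_{t^{s_1}},\dots,w_{t^{s_k}}\big)\ \Rightarrow\ \big(b_{s_1}(W),\dots,b_{s_k}(W)\big).$$
*In particular, the limit of $\kappa^2w_t/\log^2t$ has density (6).*
3. *The variables $\sup_{r\le t}|w_r|/\log^2t$ are tight.*

The proof is in Appendix E.

**Corollary 1.** *Under the same assumptions, let $\mathcal T_L=\inf\{t:|w_t|=L\}$. Then $L^{-1/2}\log\mathcal T_L$ is bounded away from $0$ and $\infty$ in probability as $L\to\infty$.*

*Proof.* Apply part 3 at $t=e^{c\sqrt L}$ with $c$ small. Apply part 2 at $t=e^{C\sqrt L}$ with $C$ large, using that the limit has no atom at $0$. ∎

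**Remark 1.** Suppose that the loss on $\mathbb R^d$ is a sum of independent one-dimensional landscapes of this kind, and that the noise coordinates are independent. Then $\kappa^2\|w_t-w_0\|/\log^2t$ converges in law to the norm of a vector of $d$ independent variables with density (6).

### B. First Passage Analysis

Let $m\to\infty$ be an integer length scale. A property of $\omega$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-q})$ for every $q$. We write $A\prec B$ if $|A|\le m^\iota B$ w.o.p. for every $\iota>0$, also when $A$ is deterministic.

Polynomially many translates of such a statement hold simultaneously. For example, $\sup_{|x|\le m^3}(|F|+|F'|)\prec1$. If $A$ is polynomially bounded and $A\prec m^a$, then $\|A\|_{L^q(\mathbb P)}\prec m^a$ for every $q$.

A solution almost surely leaves every bounded interval, because $Z$ has arbitrarily large increments over unit times. Let $p_\omega(x;a,c)$ be the probability that $w^x$ leaves $(a,c)$ through $c$, and set

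$$R_\omega(x;a,c)=\log\frac{p_\omega(x;a,c)}{1-p_\omega(x;a,c)}.$$

This is nondecreasing in $x$ and in each $\omega_k$. By symmetry, $R(x;a,c)$ has the law of $-R(-x;-c,-a)$.

Define the crossing cost and its exponent by

$$\Gamma(m)=\inf\{g\ge1:\ P(w\text{ hits }m\text{ before }-m/10\text{ and by time }e^g)\ge e^{-g}\},$$

$$\alpha=\inf\{a\ge0:\ \Gamma(m)\prec m^a\}.$$

Then $\Gamma(m)\prec m^\alpha$. Hence, uniformly over integers with $m/10\le x-a,\ c-x\le m$,

$$R(x;a,c)\prec m^\alpha.\tag{7}$$

**Lemma 1.** *We have $\alpha<1$. For every $\alpha'>\alpha$, w.o.p.,*

$$P\big(\text{some solution stays in }(-m,m)\text{ throughout }[0,e^{m^{\alpha'}}]\big)\le e^{-m^3}.\tag{8}$$

*Sketch of Proof.* An explicit control gives $\alpha\le1$. Since $\theta>1$, the memory left by one crossing displaces the weight by much less than $m$, so crossings can be concatenated. By symmetry, half of them cost almost nothing. Appendix B gives the complete proof.

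Next fix $\alpha<\alpha'<\gamma<\beta<1$, and put $Q=m^\gamma$ and $\varepsilon=m^{-10}$. Take integers $\ell\asymp m^\beta$, $u\in[m/3,2m/3]$ and $1\le N\le m$, and put $L=Nm$. On the grid $x_{2j}=jm$, $x_{2j+1}=jm+u$, define

$$r_i^\pm=\big[R_{\omega\pm\varepsilon}(x_i\pm\ell;x_{i-1},x_{i+1})\big]_m\pm m^{-2},\tag{9}$$

where $[\cdot]_m$ denotes truncation to $[-m,m]$. Thus $r_i^-\le r_i^+$.

Let $J^\pm$ be the nearest-neighbor chain that steps right from $i$ with log-odds $r_i^\pm$. Its potential is defined by $S_0^\pm=0$ and $S^\pm_i-S^\pm_{i-1}=-r_i^\pm$. Write $S^\pm(y)=S_i^\pm$ for $y\in[x_i,x_{i+1})$.

For a solution started at a grid point, let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which it hits a neighboring grid point. Denote its position at $\tau_k$ by $x_{J_k}$.

**Lemma 2.** *W.o.p., for every starting index in $(-2N,2N)$, the solution can be coupled with $J^\pm$, started at that index, so that the following has probability at least $1-e^{-Q}$. For all $k$ with $\tau_k\le e^Q$ and $\max_{j\le k}|J_j|<2N$,*

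$$J^-_{k+1}\le J_{k+1}\le J^+_{k+1},\qquad1\le\tau_{k+1}-\tau_k\le e^{m^{\alpha'}}.$$

*Sketch of Proof.* Rare stretches of adverse force hold the weight in place for any polynomial time. After such a wait, the remaining memory is a force smaller than $\varepsilon$, which we absorb into the landscape. Appendix C gives the complete proof.

**Lemma 3.** *We have $\alpha=1/2$. Take $\gamma=3/5$ and $\beta=7/10$, and let $m$ run over powers of two. There are choices $u=u(m)$ and a constant $\kappa\in(0,\infty)$ such that, whenever $n\asymp m^{13/24}$,*

$$\big(n^{-1}S^-(n^2\,\cdot),\ n^{-1}S^+(n^2\,\cdot)\big)\Rightarrow(\kappa W,\kappa W)$$

*for locally uniform convergence.*

*Sketch of Proof.* A pigeonhole choice of $u$ makes the two potentials close. Different grids describe the same exit probabilities, so the variance per unit length converges. A zero limit would contradict the response to tilts that (5) guarantees. Appendix D gives the complete proof.

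## IV. Impacts of Slope and Long-Range Memory

For Brownian noise, adding a slope to a Brownian landscape produces polynomial or linear growth [16]. Short-range memory behaves differently. Sufficiently strong long-range memory, in turn, breaks part 3 of Theorem 1.

**Proposition 1.** *Let Assumption 1 hold and let $\sigma>0$. Each bound below holds with probability tending to one as $t\to\infty$.*

1. *Let $H<1/2$, and suppose that $\omega_0+\lambda$ takes both signs with positive probability. In the landscape $\omega+\lambda$, for some constant $C$,*
$$\sup_{r\le t}|w_r|\le\exp\big(C(\log t)^{1/(2-2H)}\big).$$
2. *Let $H>3/4$ and $2<q<1/(2-2H)$. In the landscape $\omega$, we have $\sup_{r\le t}|w_r|\ge(\log t)^q$.*

*Proof.* 1) Use the walls of Appendix A, with $\delta$ small and $h=C_1(\log t)^{1/\theta}$. For large $C_1$, Lemma 5(i) shows that with probability tending to one no wall is crossed against its force by time $t$. With probability tending to one, walls of both kinds occur on both sides of $0$ within distance $e^{Ch}$.

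2) Put $m=\lceil(\log t)^q\rceil$. The normalized increments of $Z$ over consecutive intervals of length $m$ have mutual correlations bounded away from $1$. By Sudakov's minoration and concentration, with probability tending to one some such increment in $[0,t]$ exceeds $cm^H\sqrt{\log t}$. This is at least $m^{1+\iota}$ for some $\iota>0$. If $w$ stayed in $[-m,m]$, equation (1) would make all these increments $\prec m$. ∎

## V. Conclusion and Future Work

On the symmetric one-dimensional landscapes of Assumption 1, fractional dynamics with $H<1/2$ obeys Sinai's law. The Hurst parameter enters the limit only through $\kappa$. Our construction gives no closed formula for this constant. The range $1/2<H\le3/4$ and non-separable losses in higher dimension are not treated here.

## Appendix A: Auxiliary Estimates

Throughout the appendices, $\varepsilon=m^{-10}$ and $T=m^{30}$.

**Lemma 4 (tilts).** *Let $G(\omega)\in[0,1]$ depend on $k$ coordinates, and put $g(\eta)=\mathbb EG(\omega+\eta)$. For $q\ge2$,*

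$$|g(\eta)-g(0)|\le C|\eta|\sqrt k,\qquad g(\eta)^{1/q}\le g(0)^{1/q}+C_q|\eta|\sqrt k.$$

*Proof.* Differentiating the product density gives $g'(\eta)=-\mathbb E[G(\omega+\eta)\sum_i(\rho'/\rho)(\omega_i)]$. The sum has $k$ independent centered terms, so its $L^q$ norm is at most $C_q\sqrt k$. Hölder's inequality yields $|g'|\le C_q\sqrt k\,g^{1-1/q}$. Integration gives both bounds. ∎

In particular, a property of $k$ coordinates that holds w.o.p. still does so after a tilt with $|\eta|\sqrt k\le m^{-\iota}$. We use this for the tilts $\pm\varepsilon$ without further mention.

***Walls and bursts.*** Fix $\delta\in(0,1)$ with $\mathbb P(\omega_0>3\delta)>0$. A *wall* is an interval of length $h$ on which $F\le-2\delta$ throughout, or $F\ge2\delta$ throughout. A *burst* of a path $\zeta$ is an interval $[s,t]$ with $|\zeta_t-\zeta_s|\ge h+\delta(t-s)$. Its direction is the sign of the increment.

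Crossing a wall against its force requires a burst of the driving path in the direction of the crossing. This remains true after subtracting from that path a function with derivative bounded by $\delta$.

Unless stated otherwise, take $h=\lceil(\log m)^{(1+1/\theta)/2}\rceil$. Then $h\ll\log m\ll h^\theta$. A wall of either kind occurs at a given integer location with probability $m^{-o(1)}$. Consequently, for each $\iota>0$, w.o.p. every interval of length $m^\iota$ in $[-m^3,m^3]$ contains walls of both kinds.

**Lemma 5 (bursts).**

*(i) For all $h,t\ge1$ and all $I$, the probability that $Z^I$ has a burst in $[0,t]$ is at most $Cte^{-ch^\theta}$.*

*(ii) For the above $h$, large $m$ and $1\le k\le m^3$, the probability that $Z$ has $k$ non-overlapping upward bursts in $[0,2T]$ is at most $e^{-k}$.*

*Proof.* (i) Apply (3) with $a=2^jh$ and $y=\delta a/2$, and sum over $j\ge0$.

(ii) By (3), outside an event of probability $e^{-m^4}$, the path oscillates by at most $1$ on every subinterval of $[0,2T]$ of length $m^{-3/H}$. Round the endpoints of the bursts down to a grid of this mesh. The resulting intervals do not overlap. If their lengths are $\Delta_j$, their increments are at least $\delta(h+\Delta_j)/2$.

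For fixed grid intervals, negative correlation bounds the variance of the sum of the increments by

$$\sigma^2\sum_j\Delta_j^{2H}\le\sigma^2h^{2H-1}\sum_j(h+\Delta_j).$$

The probability for these intervals is therefore at most $e^{-ckh^\theta}$. There are at most $m^{Ck}$ choices of intervals, and $h^\theta\gg\log m$. ∎

***Restarting the noise.*** Call a force *calm* if it is bounded by $\varepsilon/2$ on $[0,e^{m^3}]$. By (2), $\xi^T$ is calm except with probability $e^{-m^9}$. Given a finite stopping time $\tau$, take a new independent copy $\tilde\xi$ of $\xi^T$ and set

$$Z^\tau_s=Z^{(0,T]}_{\tau+T+s}-Z^{(0,T]}_{\tau+T}+\int_0^s\tilde\xi_r\,dr.$$

By the strong Markov property of white noise, $Z^\tau$ is a copy of $Z$ independent of $\mathcal F_\tau$. If $\xi^T$ and $\tilde\xi$ are calm, then any solution $w$ with $w_{\tau+T}\ge x$ satisfies

$$w_{\tau+T+s}\ge w^x_s(\omega-\varepsilon,Z^\tau)\qquad\text{while }\tau+T+s\le e^{m^3}.\tag{10}$$

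The right side is the solution in $\omega-\varepsilon$ driven by $Z^\tau$. If $w_{\tau+T}\le x$, the reverse bound holds with $\omega+\varepsilon$.

**Lemma 6 (response).** *Let $a+1<x<c$ and $0<\eta\le1$, and let $K$ be the Lipschitz constant of $F$ on $[a-1,c]$. There is $c_1=c_1(\sigma)>0$ such that*

$$R_{\omega+\eta}(x;a,c)\ge R_\omega(x-1;a,c)+c_1\eta/(1+K).$$

*Proof.* Let $\|\varphi\|\le r:=\eta/(2\sigma(1+K))$, and put $\bar\varphi_t=\int_t^{t+1}\varphi_s\,ds$. Both $|\varphi-\bar\varphi|$ and $|\bar\varphi'|$ are at most $\sigma r$.

Let $v$ be the solution from $x$ in $\omega+\eta$ driven by $\zeta+\varphi$. Put $y=v-(\varphi-\bar\varphi)-\sigma r$. Then $v-2\sigma r\le y\le v$ and $y_0\ge x-1$. While $v\in[a,c]$,

$$(y-\zeta)'=F(v)+\eta+\bar\varphi'\ge F(y).$$

Hence $v\ge w^{x-1}(\omega,\zeta)$ during that time. If the latter solution exits through $c$, so does $v$. Now apply (5), and use that the derivative of $\log(\Phi/(1-\Phi))$ is bounded below by a positive constant. ∎

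## Appendix B: Proof of Lemma 1

**Step 1: $\alpha\le1$.** Put $K=m^\iota$ with $\iota$ small. W.o.p., $|F|,|F'|\le K$ on $[-2m,2m]$, and each subinterval of length $K$ contains a *favorable* site, meaning an integer $k$ with $\omega_k>3\delta$.

We construct a path $y$ and a control $\varphi$, both starting at $0$. The path moves right at unit speed to the next favorable site, while $\varphi'=K+2$. It then rests, while $\varphi'=-\delta$, until $\varphi$ returns to $0$. Repeat until a rest beyond $m+1$ is completed, and extend $\varphi$ by zero.

The total duration is $t_0\le CKm$, and $\|\varphi\|^2\le CK^5m$. In both phases,

$$y'\le F(y)-\delta+\varphi'.$$

If $|Z-\varphi|\le\delta/K$ on $[0,t_0]$, then $v=w-(Z-\varphi)$ satisfies $v'\ge F(v)-\delta+\varphi'$ while $|w|\le m$. Thus $w\ge y-1$ until $w$ hits $m$. By (4), $\Gamma(m)\le CK^Cm$, with $C$ independent of $\iota$. Hence $\alpha\le1$.

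**Step 2: proof of (8).** We may assume $\alpha'\le2$. Choose $g=m^{\alpha''}$ with $\alpha<\alpha''<\alpha'$. Restart the noise at the deterministic times $j(T+e^g)$.

Call a restart successful if its $\tilde\xi$ is calm and the solution from $-m$ in $\omega-\varepsilon$, driven by the restarted noise, hits $m$ within time $e^g$. These events are independent, and w.o.p. each has probability at least $e^{-g}/2$.

If $\xi^T$ is calm, one success forces every solution to leave $(-m,m)$, by (10). More than $2m^4e^g$ trials fit in $[0,e^{m^{\alpha'}}]$, which proves (8).

**Step 3: concatenation.** Since $\theta>1$, we can choose exponents with

$$\beta_0<\beta_1<1,\qquad1<\alpha_1<1+\nu_0<\theta\beta_0.$$

Put $a=m^{\beta_0}$, $\ell_1=\lceil m^{\beta_1}\rceil$ and $y_i=i(m-\ell_1)$. Define

$$C_i=-\log p_{\omega-\varepsilon}(y_i-\ell_1;\ y_i-\ell_1-m,\ y_{i+1}).$$

By Step 1, $C_i\prec m$. We claim that for $N=O(m^{\nu_0})$, w.o.p.,

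$$P\big(w\text{ hits }y_N\text{ before }-2m\text{ and by time }e^{2m^{\alpha_1}}\big)\ge\exp\Big(-\sum_{i<N}(C_i+2)\Big).\tag{11}$$

Let $\mathcal G$ be the event that $\xi^T$ is calm and that, up to time $e^{2m^{\alpha_1}}$, we have $|\xi^a|\le\delta$ and $Z$ oscillates by at most $a$ on each interval of length $a$. By (2) and (3), $P(\mathcal G^c)\le e^{-cm^{\theta\beta_0}}$.

Let $t_i$ be the hitting time of $y_i$, and restart the noise at $t_i$ when it is finite. Consider two events.

- $A_i$: the process $Z^{(0,a]}$ has no burst in $[t_i+a,\ t_i+T-a]$.
- $A_i'$: the new $\tilde\xi$ is calm, and the solution driven by $Z^{t_i}$ performs the crossing that defines $C_i$ within time $e^{m^{\alpha_1}}$.

The event $A_i$ uses only the white noise in $[t_i,t_i+T-a]\times(0,a]$, which does not enter $Z^{t_i}$. The two events are therefore independent of each other and of $\mathcal F_{t_i}$. Lemma 5(i) gives $P(A_i)\ge1/2$, and (8) gives $P(A_i')\ge e^{-C_i}/2$.

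Call step $i$ successful if $t_{i+1}-t_i\le T+e^{m^{\alpha_1}}$ and $w>-2m$ in between. Suppose that the previous steps were successful and that $\mathcal G\cap A_i$ holds. In the first and last $a$ units of $[t_i,t_i+T]$, the displacement is $\prec a$. In the middle part no wall is crossed against its force, so the displacement is $\prec1$. Thus $w$ stays within $\ell_1$ of $y_i$ on $[t_i,t_i+T]$. If $A_i'$ also holds, then (10) makes step $i$ successful.

The probability $q_i$ that the first $i$ steps succeed therefore satisfies

$$q_{i+1}\ge q_ie^{-C_i}/4-P(\mathcal G^c).$$

Since $\sum_{i<N}C_i\prec m^{1+\nu_0}$ and $1+\nu_0<\theta\beta_0$, this proves (11).

**Step 4: the gain from symmetry.** Let

$$e(m)=\big\|\min\{-\log p(0;-m,m),\,m^2\}\big\|_{L^2(\mathbb P)}.$$

By symmetry, the variable inside the norm is at most $\log2$ with probability at least $1/2$. By Cauchy–Schwarz, its mean is at most $\log2+e(m)/\sqrt2$.

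Fix a large integer $M$ and use (11) with $N=M+1$, so that $y_N\ge Mm$ for large $m$. The variables $C_i,C_j$ are independent when $|i-j|\ge3$. After truncation at $m^2$, the tilt changes their first two moments by $o(1)$, by Lemma 4. Hence, for large $m$,

$$e(Mm)\le\big(N/\sqrt2+\sqrt{5N}\big)e(m)+4N\le\tfrac34M\,e(m)+4N.$$

It follows that $e(m)\le Cm^{\alpha_0}$ along powers of $M$, for some $\alpha_0<1$.

Given a large integer $L$, take a power $m$ of $M$ with $m^{1+\nu_0}\asymp L$, and put $N=\lceil2L/m\rceil$. Apply (11), and apply Rosenthal's inequality to the truncated $C_i$ in each residue class modulo $3$. This gives

$$\Gamma(L)\prec Nm^{\alpha_0}+\sqrt N\,m+m^{\alpha_1}.$$

Each term is smaller than $L$ by a positive power of $L$, so $\alpha<1$. ∎

## Appendix C: Proof of Lemma 2

Let $\mathcal G$ be the event that $\xi^T$ is calm and that, within $[0,2e^Q]$:

- no time interval of length $T$ contains $\lceil9Q\rceil$ non-overlapping bursts of $Z$ in the same direction;
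- no solution stays in any $(x_{i-1},x_{i+1})$, $|i|<2N$, for a time $e^{m^{\alpha'}}$.

Use Lemma 5(ii), then (8) with an exponent between $\alpha$ and $\alpha'$, and take a union bound over integer starting times. W.o.p., this gives $P(\mathcal G^c)\le e^{-4Q}$.

Walls have spacing $\prec1$, and $\gamma<\beta$. On $\mathcal G$, the solution therefore stays within $\ell$ of $x_{J_k}$ during $[\tau_k,\tau_k+T]$, whenever $\tau_k\le e^Q$ and $|J_k|<2N$. In particular, both duration bounds hold on $\mathcal G$.

By Doob's inequality, outside an event of probability $e^{-2Q}$,

$$P(\mathcal G^c\mid\mathcal F_{\tau_k})\le e^{-2Q}\quad\text{for all }k.$$

Consider an index $k$ at which this bound holds, with $\tau_k\le e^Q$ and $J_k=i\in(-2N,2N)$. Restart the noise at $\tau_k$. Applying (10), and (8) for the restarted solution, gives

$$P(J_{k+1}=i+1\mid\mathcal F_{\tau_k})\ge p_{\omega-\varepsilon}(x_i-\ell;x_{i-1},x_{i+1})-2e^{-2Q}.$$

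The reflected argument gives the upper bound $p_{\omega+\varepsilon}(x_i+\ell;x_{i-1},x_{i+1})+2e^{-2Q}$.

By (7), w.o.p. these exit probabilities and their complements exceed $e^{-m^{\alpha'}}$. The truncation in (9) is then inactive, and the errors change the log-odds by less than $m^{-2}$. The conditional log-odds of a right step thus lie in $[r_i^-,r_i^+]$.

On an extended space, represent a right step as $\{U_k\le P(J_{k+1}=J_k+1\mid\mathcal F_{\tau_k})\}$, with $U_k$ uniform and independent of the past. The $U_k$ are i.i.d., and we use them to drive $J^\pm$. The three walks have the same parity, so they cannot cross without meeting. When they meet, the bounds on the log-odds preserve their order. The total exceptional probability is at most $e^{-4Q}+e^{-2Q}\le e^{-Q}$. ∎

## Appendix D: Proof of Lemma 3

We use three standard facts about a nearest-neighbor chain with potential $S$. For $a<i<c$,

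$$P_i(\text{hit }c\text{ before }a)=\frac{\sum_{a\le j<i}e^{S_j}}{\sum_{a\le j<c}e^{S_j}},\qquad E_i(\text{exit time of }(a,c))\le2\sum_{a\le j\le k<c}e^{S_k-S_j}.\tag{12}$$

The reflected time bound also holds. Reversibility gives

$$P_i(\text{at }j\text{ after }k\text{ steps})\le\pi_j/\pi_i,\qquad\pi_j=e^{-S_j}+e^{-S_{j-1}}.\tag{13}$$

**Step 1: choice of the grid.** For integers $y$, the function $g(y)=\mathbb E[R(y;0,m)]_m$ is nondecreasing and satisfies $g(m-y)=-g(y)$. By (7), $g\prec m^\alpha$ on $[m/4,3m/4]$. The pigeonhole principle gives $u\in[m/3,2m/3]$ with

$$g(u+\ell)-g(u-\ell)\prec\mu:=m^{\alpha+\beta-1}.$$

By Lemma 4, up to $O(m^{-2})$, the mean of $r_i^\pm$ is $g(u\pm\ell)$ for odd $i$ and $-g(u\mp\ell)$ for even $i$. Therefore

$$\mathbb E(r_i^+-r_i^-)\prec\mu,\qquad\mathbb E(r_0^\pm+r_1^\pm)\prec\mu.\tag{14}$$

The sums $Y_j=r^+_{2j-1}+r^+_{2j}$ are stationary and $1$-dependent. Put

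$$v_m=m^{-1}\sum_j\operatorname{Cov}(Y_0,Y_j).$$

Each $r_i^+$ is nondecreasing in $\omega$, so their covariances are nonnegative by Harris' inequality. By reflection, $-r_i^-$ has the law of $r_{i+1}^+$. Hence

$$\operatorname{Var}r_i^\pm\le mv_m\prec m^{2\alpha}.\tag{15}$$

Rosenthal's inequality, applied in residue classes, now gives

$$D:=\max_\pm\max_{|j|\le2N}|S_j^\pm|\prec\sqrt{Nmv_m}+m^\alpha+N\mu.\tag{16}$$

**Step 2: two consequences of Lemma 2.** Put

$$\mathcal R(S)=\log\sum_{-2N\le j<0}e^{S_j}-\log\sum_{0\le j<2N}e^{S_j},\qquad\bar R_L=[R(0;-L,L)]_L.$$

(a) *If $L^\alpha=O(m^{\gamma'})$ for some $\gamma'<\gamma$, then w.o.p.*

$$\mathcal R(S^-)-m^{-2}\le\bar R_L\le\mathcal R(S^+)+m^{-2}.\tag{17}$$

Indeed, (8) at scale $L$ shows that $w$ leaves $(-L,L)$ by time $e^Q$, except with probability $e^{-L^3}$. Lemma 2 then places $p=p(0;-L,L)$ between the exit probabilities of $J^\pm$, up to $2e^{-Q}$. By (7), $p$ and $1-p$ exceed $e^{-Q/2}$. Taking log-odds and using (12) proves (17). This argument applies to any allowed $u$ and $\ell$.

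(b) *If $N\ge20$ and $D\prec m^{\gamma'}$ with $\alpha\le\gamma'<\gamma$, then $\Gamma(L')\prec m^{\gamma'}$ for $L/2\le L'\le L$.*

By (12), $J^-$ goes from $0$ to $2N$ before $-1$ with probability at least $e^{-2D}/(2N+1)$. Its mean exit time from $(-1,2N)$ is at most $CN^2e^{2D}$ from every start. The exit therefore takes more than $m^4e^{2D}$ steps with probability at most $e^{-Q}$.

By Lemma 2, $w$ hits $L$ before $-m$ and by time $m^4e^{2D}e^{m^{\alpha'}}\le e^Q$, with probability at least $e^{-2D}/(2N+1)-2e^{-Q}$. Since $\alpha'$ can be arbitrarily close to $\alpha$, (b) follows.

**Step 3: $\alpha\le1/2$.** By Lemma 1, $\nu:=(1-\alpha)/5$ is positive. Until Step 6, take

$$\gamma=\alpha+\nu,\qquad\beta=\alpha+2\nu,\qquad N=O(m^\nu),$$

and let $m$ be a power of two. Then $\mu=m^{\alpha-3\nu}$, and (17) applies.

For $N\asymp m^\nu$, (15) and (16) give $D\prec m^{\alpha+\nu/2}$. Every large $L'$ is covered by (b) with such $m$ and $N$. Thus $\alpha(1+\nu)\le\alpha+\nu/2$, that is, $\alpha\le1/2$.

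**Step 4: convergence of $v_m$.** Let $N\asymp m^\nu$. We claim that, on an extended space, there is a two-sided Brownian motion $W$ with

$$\mathbb E\sup_{|y|\le L}|S^\pm(y)-W(v_my)|\prec m^\alpha N^{1/3}.\tag{18}$$

By (14), it suffices to approximate the partial sums of $Y_j-\mathbb EY_j$. Put $k=\lceil N^{1/3}\rceil$ and delete the terms whose index is divisible by $k$. Their contribution is $\prec m^\alpha\sqrt{N/k}$. The remaining blocks are i.i.d., and the fluctuations within a block are $\prec m^\alpha\sqrt k$. The variance of a block sum differs from $kmv_m$ by a quantity $\prec m^{2\alpha}$.

Apply Skorokhod's embedding to the block sums on each side of $0$. The increments of the embedding times have all $L^q$ norms $\prec km^{2\alpha}$. The embedding times therefore differ from the corresponding multiples of $kmv_m$ by

$$\prec m^{2\alpha}\big(k\sqrt{N/k}+N/k\big)\prec m^{2\alpha}N^{2/3}.$$

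The Brownian modulus of continuity gives (18).

Each logarithmic sum in $\mathcal R$ is within $\log(2N)$ of the corresponding maximum. Put $c_0=E|\max_{[-1,0]}W-\max_{[0,1]}W|>0$. From (17) and (18),

$$\mathbb E|\bar R_L|-c_0\sqrt{v_mL}\prec m^\alpha N^{1/3}.$$

The first term does not depend on the grid. Comparing $(m,N)$ with $(2m,N/2)$, for even $N$, gives

$$\sqrt{v_{2m}}-\sqrt{v_m}\prec m^{\alpha-1/2-\nu/6}.$$

This is summable over powers of two by Step 3. Hence there is $\kappa\in[0,\infty)$ with

$$\sqrt{v_m}-\kappa\prec m^{\alpha-1/2-\nu/6}.\tag{19}$$

**Step 5: consequences of $\kappa=0$.** Suppose that $\kappa=0$. Then $mv_m\prec m^{2\alpha-\nu/3}$ by (19). For $N\asymp m^{\nu/6}$, (16) gives $D\prec m^\alpha$. Part (b) implies $\alpha(1+\nu/6)\le\alpha$. Thus $\alpha=0$ and $\nu=1/5$.

Keep $N\asymp m^{1/30}$. By (14), the sequence $\mathbb ES_j^\pm$, $|j|\le2N$, differs from a $2$-periodic sequence by a quantity $\prec N\mu$. The functional $\mathcal R$ vanishes on $2$-periodic sequences and is $2$-Lipschitz in the supremum norm. The $L^2$ maximal inequality in residue classes, together with (15), gives

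$$\mathbb E|\mathcal R(S^\pm)|\prec\sqrt{Nmv_m}+N\mu\prec m^{-1/60}.$$

By (17), along all powers of two $L$,

$$\mathbb E|\bar R_L|\prec L^{-1/62}.\tag{20}$$

**Step 6: contradiction.** Continue to suppose that $\kappa=0$. For a power of two $L$, use a finer grid. Put

$$\iota=10^{-3},\qquad m\asymp L^{1/2+2\iota},\qquad N=L/m,\qquad\gamma=\iota/2,\qquad\beta=\iota,\qquad\eta=L^{-1/2-\iota},$$

with $m$ a power of two and $u$ chosen as in Step 1. Since $\alpha=0$, these parameters are allowed and (17) applies. Moreover, $\mu=m^{\iota-1}$ is smaller than $\eta$ by a positive power of $L$.

Apply the lower bound in (17) with $\ell-1$ in place of $\ell$. This inequality involves $O(L)$ coordinates of $\omega$, so by Lemma 4 it also holds w.o.p. in $\omega+\eta$. Denote the resulting log-odds and potential by $\tilde r_i$ and $\tilde S$. Lemma 6 gives $\tilde r_i\ge r_i^-+\eta m^{-\iota'}$ w.o.p., for every $\iota'>0$.

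By stationarity, $\log\sum_{-2N\le j<0}e^{\tilde S_j-\tilde S_{-2N}}$ and $\log\sum_{0\le j<2N}e^{\tilde S_j}$ have the same law. Therefore

$$\mathbb E\mathcal R(\tilde S)=\mathbb E\tilde S_{-2N}=N\,\mathbb E(\tilde r_0+\tilde r_1).$$

Using (14) and $N\eta\asymp L^{-3\iota}$, we obtain

$$\mathbb E\bar R_L(\omega+\eta)\ge L^{-4\iota}$$

for large $L$. On the other hand, apply Lemma 4 to $|\bar R_L|/L$ with a fixed large $q$. Together with (20), it gives

$$\mathbb E|\bar R_L(\omega+\eta)|\le C_q\big(\mathbb E|\bar R_L|+L^{1-q\iota}\big)\prec L^{-1/62}.$$

Since $4\iota<1/62$, this is a contradiction. Hence $\kappa>0$.

**Step 7: conclusion.** Return to the parameters of Step 3. Since $\kappa>0$, (15) forces $\alpha\ge1/2$. Thus $\alpha=1/2$, $\nu=1/10$, $\gamma=3/5$ and $\beta=7/10$.

For $N\asymp m^{1/10}$, the error in (18) is $\prec m^{8/15}$. If $n\asymp m^{13/24}$, this error is $o(n)$, while $L/n^2\to\infty$. Brownian scaling and $v_m\to\kappa^2$ finish the proof. ∎

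## Appendix E: Proof of Theorem 1

Put $n=\log t$ and choose a power of two $m$ with $n\asymp m^{13/24}$. Use Lemmas 2 and 3 with $N\asymp m^{1/10}$ and $\alpha'=0.51$. Then $Q/n\to\infty$ and $L/n^2\to\infty$. On the coupling event, each step lasts between $1$ and $e^{o(n)}$.

Fix a sequence $t\to\infty$. By Skorokhod's representation theorem, we may suppose that almost surely both rescaled potentials converge locally uniformly to $V=\kappa W$, and that the conclusion of Lemma 2 eventually holds. Fix such a realization of the landscapes and fix $s>0$. Let $(a,b,c)$ be the valley of $V$ of depth $s$. Grid points are referred to by their positions divided by $n^2$, rounded when necessary.

**Step 1: the chains.** Fix $y\in(a,c)$ and $d>0$. Choose $y_-\in(a,\min(y,b))$ and $y_+\in(\max(y,b),c)$ with $V(y_\pm)>V(b)+s$. Take them close enough to $a$ and $c$ that $V(y_-)>\max_{[y,b]}V$ if $y<b$, and $V(y_+)>\max_{[b,y]}V$ if $y>b$.

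Start either chain $J^\pm$ at $y$. For some $\chi>0$, the following hold with probability tending to one.

1. The chain hits $b$ before $y_\pm$, and within $e^{(s-\chi)n}$ steps. This follows from (12), because the largest rise towards $b$ is less than $s$.
2. It does not hit $y_\pm$ in the next $\lceil e^{sn}\rceil+1$ steps. This follows from (13) and a union bound.
3. At most $e^{(s-\chi)n}$ of those steps are spent farther than $d$ from $b$. This follows from (13), the uniqueness of the minimizer and Markov's inequality.

**Step 2: occupation times.** By Lemma 2, with probability tending to one, the solution started at $n^2y$ stays between the grid points at $n^2y_-$ and $n^2y_+$ up to time $t^s$. During that time it spends at most

$$e^{(s-\chi)n+o(n)}=o(t^s)$$

units of time farther than $2dn^2$ from $n^2b$. Taking $y=0$ and $s=1$ proves part 3.

**Step 3: a fixed time.** Let $z$ be the grid point at $n^2y_+$ obtained for $y=0$. By comparison and the stationarity of the noise increments, for every $r\le t^s$,

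$$P\big(w_{t^s}>n^2(b+2d)\big)\le P\big(w_{t^s-r}>z\big)+P\big(w_r^{z}>n^2(b+2d)\big).$$

Average over $r\in[0,t^s]$. The first term tends to zero uniformly, by Step 2 with $y=0$. The average of the second tends to zero by Step 2 with starting point $y_+$. The reflected argument controls the lower tail.

Thus $w_{t^s}/n^2\to b_s(V)$ in $P$-probability. For $s=1$, the medians $\bar w_t/n^2$ have the same limit, which proves part 1. The convergence holds simultaneously for finitely many $s$. By Brownian scaling, $(\kappa^2b_s(\kappa W))_s$ has the law of $(b_s(W))_s$, which proves part 2. ∎
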